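\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Last-Success Problems with Bounded Excitation:\\
Sharp Bounds and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer who knows the law of a finite sequence of Bernoulli trials may select $m$ of them
online, and wins if the last success is selected.
Sharp lower bounds for the winning probability are known for independent trials, while no
positive bound holds under unrestricted dependence.
We say that the trials have excitation at most $a$ if, after any history, a success leaves at
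least $e^{-a}$ times the probability of no later success that a failure would leave.
For every $a\ge0$ and every $m$ we find the best lower bound that holds under this condition
for all horizons, and a threshold rule that guarantees it.
Neither monotonicity nor the Markov property is assumed.
Given that a success occurs, the bound is a constant $p_a^{[m]}$, which equals $e^{-1-a}$ for
$m=1$ and the Matsui--Ano constant for $a=0$.
For fixed $a$ and $m\to\infty$, the worst-case losing probability $1-p_a^{[m]}$ has a phase
transition at $a=1$.
It decays exponentially for $a<1$, as a constant times
$m^{2/3}\exp\{-\frac12(3\pi^2m)^{1/3}\}$ for $a=1$, and as a power of $m$ for $a>1$.
We prove an asymptotic equivalent in each case.
We also find the sharp bound within the class of two-state Markov chains with excitation at
most $a$.
\end{abstract}

\medskip
\noindent{\itshape Keywords:} optimal stopping; multiple stopping; odds problem;
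last-success problem; dependent trials; phase transition.

\smallskip
\noindent{\itshape 2020 Mathematics Subject Classification:} 60G40; 62L15.

\section{Introduction}
The odds theorem of Bruss~\cite{bruss2000,bruss2003} solves the problem of stopping on the
last success of independent trials.
It comes with a universal guarantee: if the odds sum to at least one, the winning probability
is at least $e^{-1}$.
Ano, Kakinuma and Miyoshi~\cite{akm2010} found the optimal rule for $m$ selections.
Matsui and Ano~\cite{matsuiano} proved that, when the probability of no success is small
enough, it wins with probability at least
\begin{align}\label{MA}
 e^{-1}+e^{-3/2}+e^{-47/24}+\cdots\qquad(m\text{ terms}).
\end{align}
This is the limiting value of the multiple-choice secretary problem of Gilbert and
Mosteller~\cite{gm}.

For dependent trials, attention has centred on the form of the optimal rule; see Hsiau and
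Yang~\cite{hsiauyang}, Ferguson~\cite{ferguson}, and Ano, Kakie and Miyoshi~\cite{akm2011}.
The last of these papers suggests that the constants \eqref{MA} have Markov analogues, and
Ano~\cite{ano2013} gives a one-selection bound under additional hypotheses.
Allaart and Islas~\cite{allaartislas} obtain the sharp one-selection bound for the records of
an independent sequence.
Our starting point is the recent paper of Ano~\cite{ano2026}, which derives \eqref{MA} from the
Bellman equation of a Poisson last-arrival problem.
It also shows that no positive bound holds for all two-state Markov chains, and recovers
\eqref{MA} as a limit for monotone chains with rare successes and vanishing persistence.
This leaves the question of what can be guaranteed when the dependence is bounded but does
not vanish.

We answer the question in terms of one parameter.
The trials $I_1,\ldots,I_N$ have \emph{excitation at most $a$} if
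\begin{align}\label{intro-E}
 P(\text{no success after }n\mid I_1,\ldots,I_{n-1},I_n=1)
 \ge e^{-a}P(\text{no success after }n\mid I_1,\ldots,I_{n-1},I_n=0)
\end{align}
whenever both sides are defined.
Every law of full support on $\{0,1\}^N$ satisfies this for some finite $a$.
Independent trials and sampling without replacement have $a=0$.
For a discrete-time linear Hawkes process, one can take $a$ to be the branching ratio.

Our first result (Theorem~\ref{th:sharp}) gives the sharp lower bound under \eqref{intro-E}.
A scalar recursion produces constants $C_1<C_2<\cdots$ depending only on $a$.
With $k$ selections left, select a success if its conditional probability of being the last
one is at least $e^{-C_k}$.
Given that a success occurs, this rule wins with probability at least
\begin{align*}
 p_a^{[m]}=\sum_{k=1}^m e^{-C_k},
\end{align*}
and no larger constant is valid for all horizons, whatever rule is used.
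The extremal sequences are discretized busy periods of an $M/D/1$ queue with load $a$ and
capped workload.
For $a=0$ the constant is \eqref{MA}.

Our second result (Theorem~\ref{th:phase}) describes what additional selections achieve.
For fixed $a$ and $m\to\infty$,
\begin{align*}
 1-p_a^{[m]}\sim
 \begin{cases}
  A_a\,m^{-\frac32e^{a-1}}\exp\{-(e^{a-1}-a)m\},&0\le a<1,\\[3pt]
  2e^{-1/12}\,(3m/\pi)^{2/3}\exp\{-\tfrac12(3\pi^2m)^{1/3}\},&a=1,\\[3pt]
  A_a\,m^{-\xi/(1-\xi)},&a>1.
 \end{cases}
\end{align*}
Here $\xi$ is the extinction probability of a Galton--Watson process with Poisson offspring of
mean $a$.
The constant $A_a$ is positive; we identify it for $a>1$ but have no closed form for $a<1$.
Thus the number of selections needed to guarantee a losing probability $\varepsilon$ is of order
$\log(1/\varepsilon)$ for $a<1$, of order $\log^3(1/\varepsilon)$ for $a=1$, and a power of
$1/\varepsilon$ for $a>1$.

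The analyses of \eqref{MA} in \cite{matsuiano,ano2026,grau} keep $m$ fixed.
The exponent $1/e$ of the case $a=0$ occurs in a related prophet problem of Har-Peled, Harb and
Livanos~\cite{hhl}.
Our recursion behaves like a Fisher--KPP front on a half-line, and two ideas are taken from
that subject.
One is the counting of sign changes, which goes back to Kolmogorov, Petrovskii and
Piskunov~\cite{kpp}.
The other is the generating-function identity for saturation times of Brunet and
Derrida~\cite{brunetderrida}, who used it to recover the logarithmic delay of
Bramson~\cite{bramson} in a lattice model.
The cube-root scale at $a=1$ parallels Kesten's result~\cite{kesten} on critical branching
Brownian motion with absorption.

Section~\ref{sec:applications} applies the bound to negatively dependent, self-exciting,
Markov-dependent and Bayesian trials.
For two-state Markov chains satisfying \eqref{intro-E}, Theorem~\ref{th:markov} gives the exact
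analogue of \eqref{MA}.

\section{Multiple Stopping under Bounded Excitation}\label{sec:general}
\subsection{The excitation condition}
Let $(\F_n)_{0\le n\le N}$ be a filtration with $\F_0$ trivial and $N$ finite.
Let $I_1,\ldots,I_N$ be adapted and $\{0,1\}$-valued, and put
\begin{align*}
 q_n=P(I_n=0\mid\F_{n-1}),\qquad
 Z_n=P(I_{n+1}=\cdots=I_N=0\mid\F_n),\qquad T_n=-\log Z_n\in[0,\infty].
\end{align*}
Then $Z_N=1$, $Z_0$ is the probability of no success, and
\begin{align}\label{Zrec}
 Z_{n-1}=E[(1-I_n)Z_n\mid\F_{n-1}].
\end{align}
A rule with $m$ selections is an adapted $\{0,1\}$-valued sequence $(A_n)$ with $A_n\le I_n$
and $\sum_nA_n\le m$.
At most one selected trial is the last success, so the rule wins with probability
$E[\sum_nA_nZ_n]$.
We write $P_N^{[m]}(\mathrm{win})$ for the supremum over all rules.

Fix $a\ge0$ and put $\theta=e^{-a}$.
For a general filtration, excitation at most $a$ means that
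\begin{align}\tag{E}\label{E}
 q_nZ_n\ge e^{-aI_n}Z_{n-1}\quad\text{a.s.},\qquad n=1,\ldots,N.
\end{align}
By \eqref{Zrec}, $(1-I_n)(q_nZ_n-Z_{n-1})$ has mean zero.
Hence \eqref{E} implies $q_nZ_n=Z_{n-1}$ on $\{I_n=0\}$.
In the filtration generated by the trials this equality is automatic, and \eqref{E} is the same
as \eqref{intro-E}.

\subsection{The Bellman system}
For locally integrable $u$ on $[0,\infty)$, let
\begin{align*}
 (\K u)(t)=\int_0^{t+a}e^{-(s\wedge a)}u(s)\,ds,\qquad t\ge0,
\end{align*}
so that $(\K u)'(t)=\theta u(t+a)$ for continuous $u$.
Define
\begin{align}\label{urec}
 u_0\equiv1,\qquad u_k=\min\{1,\K u_{k-1}\},\quad k\ge1.
\end{align}

\begin{lemma}\label{lem:u}
Each $u_k$ is Lipschitz, nondecreasing and positive on $(0,\infty)$, and $u_k\le u_{k-1}$.
The equation $(\K u_{k-1})(t)=1$ has a unique root $c_k$, and $0=:c_0<c_1<c_2<\cdots$.
Moreover, $u_k<1$ on $[0,c_k)$, $u_k=1$ on $[c_k,\infty)$, and
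\begin{align}\label{ulinear}
 u_k(t)=(\K u_{k-1})(t)-\theta(t-c_k)^+.
\end{align}
\end{lemma}
\begin{proof}
By induction, $\K u_{k-1}$ is at most $1-\theta$ at zero, is strictly increasing, and has slope
$\theta$ on $[c_{k-1},\infty)$.
This gives $c_k>0$ and the stated shape of $u_k$.
Since $\K$ preserves order and $u_1\le u_0$, we have $u_k\le u_{k-1}$.
If $c_{k-1}<c_k$, this inequality is strict on $(c_{k-1},c_k)$, so $(\K u_k)(c_k)<1$ and
$c_k<c_{k+1}$.
Finally, \eqref{ulinear} follows from the value of the slope.
\end{proof}

Put $C_k=c_k+a$, $\lambda_k=c_k-c_{k-1}$, and, for $0\le t\le\infty$,
\begin{align*}
 v^{[k]}(t)=\int_0^te^{-s}\{1-u_k(s)\}\,ds,\qquad
 \psi_k(t)=\max\{e^{-t}+v^{[k-1]}(t),\,v^{[k]}(t)\}.
\end{align*}
The function $v^{[k]}$ is nondecreasing, and it is constant on $[c_k,\infty]$.
We denote this constant by $p^{[k]}=p_a^{[k]}$.

\begin{lemma}\label{lem:bellman}
For $k\ge1$, $p^{[k]}=p^{[k-1]}+e^{-C_k}$.
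The function $\psi_k$ is nonincreasing and $1$-Lipschitz.
It equals $e^{-t}+v^{[k-1]}(t)$ for $t\le C_k$, and $v^{[k]}(t)=p^{[k]}$ for $t\ge C_k$.
For $0\le r\le t<\infty$,
\begin{align}\label{bellman}
 v^{[k]}(t)=e^{-(t-r)}v^{[k]}(r)+\int_r^te^{-(t-s)}\psi_k(s+a)\,ds.
\end{align}
\end{lemma}
\begin{proof}
The function $\varphi_k(t):=e^{-t}+v^{[k-1]}(t)=1-\int_0^te^{-s}u_{k-1}(s)\,ds$ is nonincreasing
and $1$-Lipschitz.
We claim that
\begin{align}\label{ode}
 v^{[k]\prime}(t)+v^{[k]}(t)=\varphi_k\bigl((t\wedge c_k)+a\bigr).
\end{align}
At $t=0$ both sides equal $1-u_k(0)$.
On $(0,c_k)$ the left side has derivative $-e^{-t}u_k'(t)=-e^{-t-a}u_{k-1}(t+a)$, and so does the
right side.
Both sides are continuous, and constant after $c_k$.
This proves \eqref{ode}.

At $t=c_k$ it reads $p^{[k]}=\varphi_k(C_k)=e^{-C_k}+p^{[k-1]}$.
Hence $\varphi_k\ge p^{[k]}\ge v^{[k]}$ on $[0,C_k]$ and $\varphi_k\le p^{[k]}=v^{[k]}$ afterwards.
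Thus $\psi_k(t)=\varphi_k(t\wedge C_k)$, and integrating \eqref{ode} gives \eqref{bellman}.
\end{proof}

For $a=0$, equation \eqref{bellman} is the Poisson--Bellman equation of \cite{ano2026}, so
$p_0^{[m]}$ is the sum \eqref{MA}.
In general $(\K u_0)(t)=1-\theta+\theta t$, which gives
\begin{align}\label{c2}
 c_1=1,\qquad p_a^{[1]}=e^{-1-a},\qquad
 \lambda_2=\int_0^1e^{-(s\wedge a)}(1-s)\,ds\le\frac12.
\end{align}

\subsection{The sharp lower bound}
\begin{theorem}\label{th:sharp}
Let $a\ge0$ and $m\ge1$.
\begin{enumerate}
\item[(i)] Assume \eqref{E}.
Consider the rule that, with $k\ge1$ selections left, selects a success at time $n$ if and only
if $Z_n\ge e^{-C_k}$.
It wins with probability at least $v^{[m]}(-\log Z_0)$.
This quantity is at least $(1-Z_0)p_a^{[m]}$, and it equals
$p_a^{[m]}=\sum_{k=1}^me^{-C_k}$ when $Z_0\le e^{-c_m}$.
\item[(ii)] Let $0\le t<\infty$.
The infimum of $P_N^{[m]}(\mathrm{win})$, over all $N$ and all trials that satisfy \eqref{E} in
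their own filtration and have $Z_0=e^{-t}$, is $v^{[m]}(t)$.
\end{enumerate}
Consequently, $p_a^{[m]}$ is the largest constant $p$ such that
$P_N^{[m]}(\mathrm{win})\ge(1-Z_0)p$ whenever \eqref{E} holds.
\end{theorem}
\begin{proof}
For any rule, let $R_n=m-\sum_{i\le n}A_i$ and
\begin{align*}
 Y_n=\sum_{i\le n}A_iZ_i+v^{[R_n]}(T_n).
\end{align*}
Then $Y_0=v^{[m]}(T_0)$, and $E[Y_N]$ is the winning probability.
On $\{R_{n-1}=0\}$ we have $Y_n=Y_{n-1}$.
On $\{R_{n-1}=k\}$ with $k\ge1$,
\begin{align}\label{increment}
 Y_n-Y_{n-1}\le D_{n,k}:=(1-I_n)v^{[k]}(T_n)+I_n\psi_k(T_n)-v^{[k]}(T_{n-1}).
\end{align}
By Lemma~\ref{lem:bellman}, the rule in (i) gives equality.

\medskip\noindent\textit{Step 1. The lower bound.}
On $\{Z_{n-1}>0\}$ we have $q_n\ge Z_{n-1}>0$; put $r=T_{n-1}+\log q_n\in[0,T_{n-1}]$.
Condition \eqref{E} says that $T_n=r$ after a failure and $T_n\le r+a$ after a success.
Since $\psi_k$ is nonincreasing, \eqref{bellman} yields
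\begin{align}
 E[D_{n,k}\mid\F_{n-1}]
 &\ge q_nv^{[k]}(r)+(1-q_n)\psi_k(r+a)-v^{[k]}(T_{n-1})\notag\\
 &=\int_r^{T_{n-1}}e^{-(T_{n-1}-s)}\{\psi_k(r+a)-\psi_k(s+a)\}\,ds\ge0.\label{drift}
\end{align}
On $\{Z_{n-1}=0\}$, equation \eqref{Zrec} shows that $T_n=\infty$ after a failure.
As $\psi_k\ge p^{[k]}=v^{[k]}(\infty)$, we have $D_{n,k}\ge0$ there.
Thus $Y$ is a submartingale under the rule in (i), and $E[Y_N]\ge v^{[m]}(T_0)$.
Taking $r=0$ in \eqref{bellman} and using $\psi_m\ge p^{[m]}$ gives
$v^{[m]}(t)\ge(1-e^{-t})p^{[m]}$.

\medskip\noindent\textit{Step 2. Extremal sequences.}
Fix $\varepsilon>0$ and $L=\max\{t,C_m\}$.
We construct trials together with a process $\widetilde T$ starting at $t$.
For $n<N$, put $d_n=\min\{\varepsilon,\widetilde T_{n-1}\}$, let trial $n$ fail with conditional
probability $q_n=e^{-d_n}$, and set
\begin{align*}
 \widetilde T_n=\min\{L,\ \widetilde T_{n-1}-d_n+aI_n\}.
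\end{align*}
Let $q_N=\exp(-\widetilde T_{N-1})$ and $\widetilde T_N=0$.
Backward induction in \eqref{Zrec} gives $T_n=\widetilde T_n$.
So $Z_0=e^{-t}$ and \eqref{E} holds.

Take any rule.
For $k\le m$ the function $\psi_k$ is constant on $[L,\infty]$, so the first inequality in
\eqref{drift} is an equality when $n<N$.
The Lipschitz property then gives $E[D_{n,k}\mid\F_{n-1}]\le\varepsilon(1-q_n)$.
Also $Y_N-Y_{N-1}\le I_N$.
Therefore
\begin{align*}
 P_N^{[m]}(\mathrm{win})\le v^{[m]}(t)+\varepsilon E\Bigl[\sum_nI_n\Bigr]+P(T_{N-1}>0).
\end{align*}
Since $Z_n\ge e^{-L}$ and $E[\sum_nI_nZ_n]\le1$, the middle term is at most $\varepsilon e^L$.
Any block of $\lceil L/\varepsilon\rceil$ consecutive trials consists of failures with
conditional probability at least $e^{-L}$, and such a block takes $T$ to the absorbing state $0$.
Hence the last term vanishes as $N\to\infty$.
Letting $\varepsilon\downarrow0$ proves (ii), and letting $t\to\infty$ proves the final assertion.
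\end{proof}

\begin{remark}\label{rem:local}
The rule in (i) attains the best guarantee over the class, but it need not be optimal for an
individual sequence.
In Step~1, the bound $T_n\le r+a$ after a success is needed only when $r<c_m$.
For $r\ge c_m$, $\psi_k(r+a)$ is already the minimum of $\psi_k$.
\end{remark}

\section{Many Selections: A Phase Transition}\label{sec:phase}
Put $F_m=1-p_a^{[m]}$.
By Theorem~\ref{th:sharp}, this is the worst-case losing probability under \eqref{E}, given that
a success occurs.

\begin{theorem}\label{th:phase}
Fix $a\ge0$ and let $m\to\infty$.
\begin{enumerate}
\item[(i)] Let $a<1$, $\gamma_*=e^{1-a}$ and $\kappa=e^{a-1}-a>0$.
There are constants $b_a\in\mathbb R$ and $A_a>0$ such that
\begin{align*}
 C_m=\kappa m+\frac{3}{2\gamma_*}\log m+b_a+o(1),\qquad
 F_m\sim A_a\,m^{-3/(2\gamma_*)}e^{-\kappa m}.
\end{align*}
\item[(ii)] Let $a=1$ and $\ell_m=\frac12(3\pi^2m)^{1/3}$. Then
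\begin{align*}
 C_m=\ell_m+\frac1{12}+o(1),\qquad
 F_m\sim2e^{-1/12}\Bigl(\frac{3m}{\pi}\Bigr)^{2/3}e^{-\ell_m}.
\end{align*}
\item[(iii)] Let $a>1$, let $\xi\in(0,1)$ solve $\xi=e^{-a(1-\xi)}$, and put
$\eta=\xi/(1-\xi)$. Then
\begin{align*}
 F_m\sim\{(1-\xi)(1-a\xi)\}^{-(1+\eta)}\Bigl(\frac{\eta}{m}\Bigr)^{\eta}.
\end{align*}
\end{enumerate}
\end{theorem}
The three proofs share two ingredients: the concavity of the thresholds, and a linear identity
that turns \eqref{urec} into a killed Markov chain.

\subsection{Concavity of the thresholds and a balance identity}
Say that a continuous function $D$ on $[0,\infty)$ has property (S) if $D(s)>0$ implies
$D(t)\ge0$ for all $t>s$.
We shall use the following fact.
\begin{quote}
$(\ast)$ If $D$ has property (S) and $\rho\le0$ is a constant, then $\rho+\K D$ stays positive
once it is positive.
\end{quote}
Indeed, if $\rho+(\K D)(s)>0$, then $D$ is positive somewhere in $[0,s+a]$.
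Hence $D\ge0$ on $[s+a,\infty)$, and $\K D$ is nondecreasing after $s$.

\begin{lemma}\label{lem:concave}
For every $a\ge0$, $\lambda_2\ge\lambda_3\ge\cdots$.
\end{lemma}
\begin{proof}
We first show by induction that
\begin{align*}
 J_k(x):=u_k(x)-\int_0^ae^{-s}u_k(x+s)\,ds\ge0,\qquad x\ge0.
\end{align*}
We have $J_k=\theta$ on $[c_k,\infty)$, which covers $k=0$.
For $k\ge1$, $J_k(0)=u_k(0)-u_{k+1}(0)\ge0$.
Since $u_k'(t)=\theta u_{k-1}(t+a)\mathbf1_{\{t<c_k\}}$, we also have
$J_k'(x)\ge\theta J_{k-1}(x+a)\ge0$ on $(0,c_k)$.
This proves the claim.

The quantity $\rho_k(x):=(\K[u_k(\cdot+x)])(t)-(\K u_k)(t+x)$ has zero derivative in $t$.
Evaluating it at $t=0$ and integrating by parts gives
\begin{align*}
 \rho_k'(x)=\int_0^ae^{-s}u_k'(s+x)\,ds-\theta u_k(x+a)=-J_k(x).
\end{align*}
As $\rho_k(0)=0$, we have $\rho_k\le0$.
For fixed $x\ge0$ put $D_k=u_k-u_{k+1}(\cdot+x)$. Then
\begin{align}\label{shift}
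 (\K u_k)(t)-(\K u_{k+1})(t+x)=\rho_{k+1}(x)+(\K D_k)(t).
\end{align}
Wherever $D_{k+1}(t)\ne0$, it has the sign of \eqref{shift}.
Since $D_0\ge0$, fact $(\ast)$ shows inductively that every $D_k$ has property (S).

Now let $k\ge1$ and $x=\lambda_{k+2}$, so that \eqref{shift} vanishes at $t=c_{k+1}$.
Suppose that $x>\lambda_{k+1}$.
Then $D_k<0$ immediately to the left of $c_k$, and $D_k=0$ on $[c_k,\infty)$.
Property (S) forces $D_k\le0$ everywhere.
Thus \eqref{shift} is negative at $c_{k+1}$, a contradiction.
\end{proof}

Put $f_k(t)=e^{-t}u_k(t)$ and $\ip fh=\int_0^\infty fh\,dt$, so that $F_k=\ip{f_k}1$.
Let $\mathbf e$ be a unit exponential variable, and let $\Gamma$ have density $xe^{-x}$.
The Lindley chain $S_{n+1}=(S_n-a)^++\mathbf e_{n+1}$, driven by independent copies of
$\mathbf e$, has transition operator
\begin{align*}
 (\Pm h)(t)=E\bigl[h((t-a)^++\mathbf e)\bigr].
\end{align*}

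\begin{lemma}\label{lem:balance}
We have $c_k\to\infty$ and $F_k=\sum_{i>k}e^{-C_i}$.
If $h$ is measurable and $|h(t)|\le\mathrm{const}\cdot e^{zt}$ for some $z<1$, then
\begin{align}\label{balance}
 \ip{f_k}h=\ip{f_{k-1}}{\Pm h}-e^{-C_k}E[h(c_k+\Gamma)].
\end{align}
\end{lemma}
\begin{proof}
Since $\sum_ke^{-C_k}\le1$, we have $c_k\to\infty$.
Hence the decreasing limit $u_\infty$ of the $u_k$ satisfies $u_\infty=\K u_\infty$.
It is nonnegative and nondecreasing, so $\K u_\infty$ is unbounded unless $u_\infty\equiv0$.
Thus $F_k\to0$, and $F_{k-1}-F_k=e^{-C_k}$ gives the series.
By Fubini's theorem, $\ip{e^{-t}\K u}h=\ip{e^{-t}u}{\Pm h}$.
Together with \eqref{ulinear}, this is \eqref{balance}.
\end{proof}

For $\operatorname{Re}\gamma>0$, let $\mu(\gamma)=e^{a(\gamma-1)}/\gamma$.
Direct integration gives
\begin{align}\label{exponentials}
 (\K e^{\gamma\,\cdot})(t)=\mu(\gamma)e^{\gamma t}+\frac{\mu(\gamma)-1}{\gamma-1},\qquad
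 (\Pm e^{(1-\gamma)\,\cdot})(t)=\mu(\gamma)e^{(1-\gamma)(t\vee a)},
\end{align}
where the fraction is read as $a-1$ at $\gamma=1$.
Put
\begin{align*}
 M_k(\gamma)=\int_0^\infty e^{-\gamma t}u_k(t)\,dt,\qquad
 B_k(\gamma)=\int_0^a\bigl(e^{(1-\gamma)a}-e^{(1-\gamma)t}\bigr)f_k(t)\,dt.
\end{align*}
Then \eqref{balance} with $h(t)=e^{(1-\gamma)t}$ becomes
\begin{align}\label{laplace}
 M_k(\gamma)=\mu(\gamma)\{M_{k-1}(\gamma)+B_{k-1}(\gamma)\}-\theta\gamma^{-2}e^{-\gamma c_k}.
\end{align}
On the real axis, $\mu(1)=1$, and $\mu$ decreases strictly on $(0,1/a)$ and increases strictly
afterwards, with $1/0=\infty$.
For $a>1$ we have $\mu(\xi)=1$, and therefore $a\xi<1$.

\begin{lemma}\label{lem:ratio}
Let $a\ge1$, with $\xi=1$ when $a=1$.
Then $e^{-\xi t}u_k(t)$ is nonincreasing in $t$ for every $k$.
\end{lemma}
\begin{proof}
By \eqref{exponentials}, $\K e^{\xi\,\cdot}=e^{\xi\,\cdot}$.
For $y>0$, the functions $D_k=ye^{\xi t}-u_k$ therefore satisfy $D_k=\max\{D_0,\K D_{k-1}\}$.
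Since $D_0$ is increasing, $(\ast)$ shows that each $D_k$ stays positive once it is positive.
As $y$ is arbitrary, the assertion follows.
\end{proof}

\subsection{The subcritical case}
\begin{proof}[Proof of Theorem~\ref{th:phase}(i)]
\textit{Step 1. Linear bounds.}
For $1<\gamma<1/a$ we have $\mu(\gamma)<1$, so \eqref{exponentials} and induction give
$u_k(t)\le\mu(\gamma)^ke^{\gamma t}$.
Note that $1<\gamma_*<1/a$, and that
\begin{align*}
 \mu(\gamma)=e^{s-\kappa\gamma}\qquad\text{for }\gamma=w\gamma_*,\quad s=s(w):=w-1-\log w.
\end{align*}
In particular,
\begin{align}\label{front}
 u_k(t)\le\min\{1,e^{\gamma_*(t-\kappa k)}\},
\end{align}
so $c_k\ge\kappa k$.
By Lemma~\ref{lem:concave}, $\lambda_k\ge\kappa$ for $k\ge2$.
Hence $\delta_k:=\gamma_*(c_k-\kappa k)$ is nonnegative and nondecreasing.
Fix $\gamma'\in(\gamma_*,1/a)$.
Then $B_k(\gamma)=O(\mu(\gamma')^k)$ locally uniformly in $\gamma$, and
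$\mu(\gamma')<\mu(\gamma_*)$.

\medskip\noindent\textit{Step 2. An identity of Brunet--Derrida type.}
Divide \eqref{laplace} by $\mu(\gamma)^k$ and sum over $k\le n$.
With $\gamma=w\gamma_*$, this gives
\begin{align}\label{finiteBD}
 e^a\gamma^2\mu(\gamma)^{-n}M_n(\gamma)&=\Phi_n(w)-\sum_{k=1}^ne^{-sk-w\delta_k},\\
 \Phi_n(w)&:=e^a\gamma^2\Bigl\{\frac1\gamma+\sum_{k=0}^{n-1}\mu(\gamma)^{-k}B_k(\gamma)\Bigr\}.\notag
\end{align}
By Step~1, $\Phi_n$ converges to an analytic function $\Phi$, uniformly on a complex
neighbourhood of $w=1$.
For real $w<1$, \eqref{front} gives $M_n(\gamma)=O(e^{-\gamma\kappa n})$, so the left side of
\eqref{finiteBD} is $O(e^{-sn})$.
Hence, for $w<1$ close to $1$,
\begin{align}\label{BD}
 \sum_{k\ge1}e^{-sk-w\delta_k}=\Phi(w).
\end{align}

\medskip\noindent\textit{Step 3. Behaviour as $w\uparrow1$.}
Here $1-w\sim\sqrt{2s}$.
By Fatou's lemma $\sum_ke^{-\delta_k}<\infty$, and so $e^{-\delta_k}=O(1/k)$ by monotonicity.
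Put $G(w)=\sum_ke^{-sk}(e^{-w\delta_k}-e^{-\delta_k})$.
For $0.95\le w\le1$ and $\delta\ge0$,
\begin{align}\label{dominate}
 0\le e^{-w\delta}-e^{-\delta}\le(1-w)\delta e^{-w\delta}\le20(1-w)e^{-0.9\delta}.
\end{align}
Thus $G(w)=O((1-w)s^{-0.1})=O(s^{0.4})$.
It follows from \eqref{BD} that $\sum_ke^{-\delta_k}=\Phi(1)$ and
\begin{align*}
 \sum_{k\ge1}(1-e^{-sk})e^{-\delta_k}=\Phi(1)-\Phi(w)+G(w)=O(s^{0.4}).
\end{align*}
Take $s=1/n$ and keep the terms with $n<k\le2n$.
By monotonicity, $e^{-\delta_k}=O(k^{-1.4})$.
The bound \eqref{dominate} is therefore summable along $(\delta_k)$, and dominated convergence
gives
\begin{align}\label{tauber}
 \sum_{k\ge1}(1-e^{-sk})e^{-\delta_k}=(b+o(1))\sqrt{2s},\qquad
 b:=\Phi'(1)+\sum_{k\ge1}\delta_ke^{-\delta_k}.
\end{align}

\medskip\noindent\textit{Step 4. Positivity of $b$.}
Let $\nu_n$ be the measure with density $e^{\gamma_*y}u_n(\kappa n-y)$ on $(-\infty,\kappa n]$.
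The left side of \eqref{finiteBD} equals
$e^a\gamma^2e^{-sn}\int e^{(w-1)\gamma_*y}\,\nu_n(dy)$.
Setting $w=1$ shows that $\nu_n(\mathbb R)\to0$.
Since the density is at most $e^{\gamma_*y}$, also $\int y^-\,d\nu_n\to0$.
Differentiating \eqref{finiteBD} at $w=1$, where $s'(1)=0$, we obtain
\begin{align}\label{blimit}
 b=e^a\gamma_*^3\lim_{n\to\infty}\int y^+\,\nu_n(dy).
\end{align}
For a constant $D>0$, consider
\begin{align*}
 g_n(t)=e^t\bigl\{(\kappa n-t)e^{\gamma_*(\kappa n-t)}-D\mu(\gamma')^{-n}e^{-\gamma't}\bigr\}.
\end{align*}
Its first term is the derivative of $\mu(\gamma)^{-n}e^{(1-\gamma)t}$ in $\gamma$ at $\gamma_*$.
So \eqref{exponentials} gives $(\Pm g_n)(t)=g_{n-1}(t\vee a)$.
Because $\mu(\gamma')<\mu(\gamma_*)$, we can choose $D$ so that $g_n\le0$ on $[0,a]$ for all $n$.
Then $\Pm(g_n^+)\ge(\Pm g_n)^+=g_{n-1}^+$.
Also $g_n^+=0$ on $[c_n,\infty)$, since $c_n\ge\kappa n$.
By \eqref{balance}, $\ip{f_n}{g_n^+}$ is nondecreasing in $n$.

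At $t=\kappa n-1$, the expression in braces equals
$e^{\gamma_*}-De^{\gamma'-ns(\gamma'/\gamma_*)}$, which is positive for large $n$.
Hence $\ip{f_n}{g_n^+}$ is eventually positive.
As $\int y^+d\nu_n\ge\ip{f_n}{g_n^+}$, equation \eqref{blimit} gives $b>0$.

\medskip\noindent\textit{Step 5. Conclusion.}
By Karamata's Tauberian theorem \cite[Corollary~8.1.7]{bgt}, \eqref{tauber} implies
$\sum_{k>n}e^{-\delta_k}\sim b\sqrt{2/(\pi n)}$.
The terms are monotone, so the monotone density theorem \cite[Section~1.7.3]{bgt} gives
$e^{-\delta_n}\sim b(2\pi)^{-1/2}n^{-3/2}$.
This is the expansion of $C_m$.
Summing $e^{-C_k}$ over $k>m$ gives the equivalent for $F_m$.
\end{proof}

\subsection{The critical case}
Let $a=1$.
We first construct approximate eigenfunctions of $\Pm$.

\begin{lemma}\label{lem:test}
There is a bounded measurable function $r$ with the following properties.
For small $\omega>0$, put $\sigma=1-\omega\cot\omega$, $\mu_\omega=e^{-\sigma}\sin\omega/\omega$,
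and
\begin{align*}
 h_\omega(t)=e^{\sigma y}\Bigl(\cos\omega y-\frac\sigma\omega\sin\omega y\Bigr)
 -\frac{\omega^2}2r(t),\qquad y=t-\frac23.
\end{align*}
Then $\mu_\omega=1-\omega^2/2+O(\omega^4)$, and $\Pm h_\omega=\mu_\omega h_\omega+O(\omega^4)$
uniformly in $t$.
If $j$ is a fixed odd positive integer and $\omega(c+5/3)=j\pi/2$, then
$E[h_\omega(c+\Gamma)]=O(\omega^2)$.
\end{lemma}
\begin{proof}
Let $d(t)=\{1/9-(t-2/3)^2\}\mathbf1_{\{t\le1\}}$, so that $\int_0^1d(t)\,dt=0$.
Let $\zeta=\min\{n\ge0:S_n\le1\}$, which is a.s.\ finite because the steps $\mathbf e-1$ have
mean zero.
Put $r(t)=E[d(S_\zeta)\mid S_0=t]$.

From any $t\le1$, the position of the next visit to $[0,1]$ is one plus the first descending
ladder height of the walk with steps $\mathbf e-1$.
The ascending ladder height is a unit exponential variable, by lack of memory.
If $\chi$ is the transform of the descending one, the Wiener--Hopf factorization
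\cite[Chapters~XII and XVIII]{feller} reads
\begin{align*}
 1-\frac{e^{-z}}{1-z}=\Bigl(1-\frac1{1-z}\Bigr)(1-\chi(z)),\qquad z\in i\mathbb R.
\end{align*}
Thus $\chi(z)=(1-e^{-z})/z$, and the position of the next visit is uniform on $[0,1]$.
It follows that $\Pm r=0$ and $r=d$ on $[0,1]$, while $\Pm r=r$ on $(1,\infty)$.
Hence $\Pm r=r-d$.

Let $g$ be the first term of $h_\omega$.
It is the real part of a constant multiple of $e^{(1-\gamma)t}$, where
$\gamma=\omega\cot\omega-i\omega=\omega e^{-i\omega}/\sin\omega$.
We have $\mu(\gamma)=\mu_\omega$, and $\sigma=\omega^2/3+O(\omega^4)$ gives its expansion.
By \eqref{exponentials}, $(\Pm g)(t)=\mu_\omega g(t\vee1)$.
On $[0,1]$, $g(t)=1-\omega^2y^2/2+O(\omega^4)$.
Therefore $\Pm g=\mu_\omega g-\omega^2d/2+O(\omega^4)$, and $\Pm r=r-d$ gives the estimate for
$\Pm h_\omega$.

Finally, $E[e^{(1-\gamma)\Gamma}]=\gamma^{-2}=\mu_\omega^2e^{2(1-\gamma)}$, so
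$E[g(c+\Gamma)]=\mu_\omega^2g(c+2)$.
At $t=c+2$ we have $\omega y=j\pi/2-\omega/3$, and hence
\begin{align*}
 g(c+2)=\pm e^{\sigma y}\Bigl(\sin\frac\omega3-\frac\sigma\omega\cos\frac\omega3\Bigr)=O(\omega^3).
\end{align*}
The term containing $r$ contributes $O(\omega^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:phase}(ii)]
Put $L_k=c_k+5/3=C_k+2/3$.

\medskip\noindent\textit{Step 1. A priori bounds.}
By Lemma~\ref{lem:ratio}, $f_k$ is nonincreasing, and it equals $e^{-t}$ for $t\ge c_k$.
So $F_k\ge c_ke^{-c_k}$ and $F_{k-1}/F_k=1+O(1/L_k)$.
For $h(t)=t^2$ we have $\Pm h\ge h+1$.
Since $f_k\le f_{k-1}$, \eqref{balance} gives $F_{k-1}\le e^{-C_k}E[(c_k+\Gamma)^2]$.
For $k\ge2$, Lemma~\ref{lem:concave} gives $F_{k-1}\ge e^{-C_k}\sum_{i\ge0}e^{-i\lambda_k}$.
Hence
\begin{align}\label{apriori}
 -\log F_k=L_k+O(\log L_k),\qquad e^{-C_k}\le\lambda_kF_{k-1}.
\end{align}
Let $\nu_k$ now denote the law of $x=t/L_k$ when $t$ has density $f_k/F_k$.
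It has a nonincreasing density, and $\nu_k(1,\infty)\le1/c_k$.
Every weak limit point $\nu$ is therefore a probability measure on $[0,1]$ with $\nu\{1\}=0$ and
$\nu[0,1/2]\ge1/2$.

\medskip\noindent\textit{Step 2. A recursion for each mode.}
Fix an odd $j\ge1$.
For large $k$, put $\omega_k=j\pi/(2L_k)$ and $Q_k=\ip{f_k}{h_{\omega_k}}$.
For $\omega\in[\omega_k,\omega_{k-1}]$ and $t\le2L_k$, differentiation gives
$\omega\,\partial_\omega h_\omega(t)=-\omega t\sin\omega t+O(1/L_k)$.
Since $\omega_{k-1}-\omega_k=\omega_{k-1}\lambda_k/L_k$ and $\lambda_k\le1/2$, we get, uniformly
for $x=t/L_k\le2$,
\begin{align*}
 h_{\omega_k}(t)&=\cos\frac{j\pi x}2+O(L_k^{-1}),\\
 h_{\omega_k}(t)-h_{\omega_{k-1}}(t)
 &=\frac{\lambda_k}{L_k}\Bigl\{\frac{j\pi x}2\sin\frac{j\pi x}2+O(L_k^{-1})\Bigr\}.
\end{align*}
For $t>2L_k$ both test functions are $O(e^{t/4})$, and $f_k=f_{k-1}=e^{-t}$.
That range contributes only $O(e^{-3L_k/2})=o(L_k^{-4}F_k)$ to the integrals.
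In particular,
\begin{align}\label{modes}
 Q_k/F_k=\int\cos\frac{j\pi x}2\,\nu_k(dx)+o(1).
\end{align}
Apply \eqref{balance} to $h_{\omega_k}$.
By Lemma~\ref{lem:test} and \eqref{apriori}, its last term is $O(\lambda_kL_k^{-2}F_{k-1})$.
The densities $f_k/F_k$ and $f_{k-1}/F_{k-1}$ differ by $O(1/L_k)$ in total variation.
We obtain
\begin{align}\label{Qrec}
 Q_k=\Bigl(1-\frac{j^2\pi^2}{8L_k^2}\Bigr)Q_{k-1}
 +F_{k-1}\Bigl\{\frac{\lambda_k}{L_k}\bigl(H_k+O(L_k^{-1})\bigr)+O(L_k^{-4})\Bigr\},
\end{align}
where $H_k=\int_{[0,2]}\frac{j\pi x}2\sin\frac{j\pi x}2\,\nu_k(dx)$ is bounded.

\medskip\noindent\textit{Step 3. First-order asymptotics.}
Take $j=1$.
By \eqref{modes} and Step~1, $Q_k/F_k$ eventually lies between two positive constants.
So \eqref{Qrec} gives
\begin{align*}
 \log\frac{Q_{k-1}}{Q_k}=\frac{\pi^2}{8L_k^2}+O\Bigl(\frac{\lambda_k}{L_k}+\frac1{L_k^4}\Bigr).
\end{align*}
We sum this, using \eqref{apriori} and $\sum_{i\le k}\lambda_i/L_i=O(\log L_k)$.
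The result is $L_k\sim\Sigma_k:=\sum_{i\le k}\pi^2/(8L_i^2)$.
Hence $\Sigma_k^3-\Sigma_{k-1}^3\to3\pi^2/8$, and $L_k\sim\ell_k$.
The increments $\lambda_k$ of $L_k$ are monotone, so the monotone density theorem gives
$\lambda_k\sim\ell_k/(3k)\sim\pi^2/(8L_k^2)$.
Consequently,
\begin{align}\label{Fcrit}
 F_k\sim\frac8{\pi^2}\sum_{i>k}\lambda_iC_i^2e^{-C_i}
 \sim\frac8{\pi^2}\int_{C_k}^\infty x^2e^{-x}\,dx\sim\frac8{\pi^2}C_k^2e^{-C_k},
\end{align}
and $F_k/F_{k-1}=1-(1+o(1))\pi^2/(8L_k^2)$.

\medskip\noindent\textit{Step 4. The limiting profile.}
Take an odd $j\ge3$.
By \eqref{Qrec} and Step~3, for large $k$,
\begin{align*}
 |Q_k/F_k|\le(1-L_k^{-2})\,|Q_{k-1}/F_{k-1}|+O(L_k^{-3}).
\end{align*}
Since $\sum_kL_k^{-2}=\infty$, it follows that $Q_k/F_k\to0$.
By \eqref{modes}, every limit point $\nu$ annihilates $\cos(j\pi x/2)$ for all odd $j\ge3$.
These functions and $\cos(\pi x/2)$ are orthogonal on $[0,1]$.
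By Fej\'er's theorem, their span is dense in $\{\phi\in C[0,1]:\phi(1)=0\}$.
As $\nu\{1\}=0$, we conclude that
\begin{align*}
 \nu_k\Longrightarrow\frac\pi2\cos\frac{\pi x}2\,\mathbf1_{[0,1]}(x)\,dx.
\end{align*}

\medskip\noindent\textit{Step 5. The constant term.}
Return to $j=1$.
Step~4 gives $Q_k/F_k\to\pi/4$ and $H_k\to\pi/8$.
Therefore \eqref{Qrec} improves to
\begin{align*}
 \log\frac{Q_{k-1}}{Q_k}=\frac{\pi^2}{8L_k^2}\Bigl(1-\frac{1+o(1)}{2L_k}\Bigr).
\end{align*}
By \eqref{Fcrit}, $Q_k\sim AL_k^2e^{-L_k}$ with $A=2e^{2/3}/\pi$.
Define $\widetilde L_k>2$ by $Q_k=A\widetilde L_k^2e^{-\widetilde L_k}$, so that
$\widetilde L_k=L_k+o(1)$.
The mean value theorem for $x-2\log x$ gives
\begin{align*}
 \widetilde L_k-\widetilde L_{k-1}=\frac{\pi^2}{8L_k^2}\Bigl(1+\frac{3+o(1)}{2L_k}\Bigr).
\end{align*}
Hence $(\widetilde L_k-\frac34)^3-(\widetilde L_{k-1}-\frac34)^3=3\pi^2/8+o(k^{-1/3})$.
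Summation gives $(\widetilde L_k-\frac34)^3=\ell_k^3+o(k^{2/3})$, that is,
$L_k=\ell_k+\frac34+o(1)$.
Thus $C_k=\ell_k+\frac1{12}+o(1)$, and \eqref{Fcrit} completes the proof.
\end{proof}

\subsection{The supercritical case}
\begin{proof}[Proof of Theorem~\ref{th:phase}(iii)]
\textit{Step 1. Convergence to equilibrium.}
By Lemma~\ref{lem:ratio}, $u_k(t)\ge e^{\xi(t-c_k)}$ on $[0,1]$ for $k\ge1$.
So $e^{-\xi c_k}=O(F_k)$, and
\begin{align*}
 F_{k-1}-F_k=\theta e^{-c_k}=O(F_k^{1/\xi})=o(F_k).
\end{align*}
Since $1/\xi=1+1/\eta$, the increments of $F_k^{-1/\eta}$ are bounded.
Thus $1/F_k=O(k^\eta)$.
The same lemma and $u_k(0)=\int_0^af_{k-1}\,dt$ give
\begin{align}\label{tight}
 u_k(t)\le F_{k-1}e^{\xi t}.
\end{align}
Hence the probability densities $f_k/F_k$ are tight.

For bounded continuous $h$, \eqref{balance} gives
$|\ip{f_k}{\Pm h-h}|\le2\|h\|_\infty e^{-C_k}=o(F_k)$.
So every weak limit point is invariant for $\Pm$.
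The invariant law is unique, because two chains driven by the same variables coalesce after
the upper one enters $[0,a]$, which happens a.s.
Since $\K e^{\xi\,\cdot}=e^{\xi\,\cdot}$, this law has density $(1-\xi)e^{-(1-\xi)t}$.
Using $e^{(1-\xi)a}=1/\xi$, we obtain
\begin{align}\label{Blimit}
 \frac{B_k(\xi)}{F_k}\longrightarrow
 (1-\xi)\int_0^a\Bigl(\frac{e^{-(1-\xi)t}}{\xi}-1\Bigr)dt=\frac D\xi,
 \qquad D:=(1-\xi)(1-a\xi)>0.
\end{align}

\medskip\noindent\textit{Step 2. The rate of decay.}
At $\gamma=\xi$, equation \eqref{laplace} reads
\begin{align}\label{superbalance}
 \theta\xi^{-2}e^{-\xi c_k}=M_{k-1}(\xi)-M_k(\xi)+B_{k-1}(\xi).
\end{align}
The right side is at least $B_{k-1}(\xi)$.
By Step~1, $c_k=O(\log k)$, and so $\lambda_k=O(k^{-1}\log k)$ by Lemma~\ref{lem:concave}.
By \eqref{tight},
\begin{align*}
 M_k(\xi)\le c_kF_{k-1}+\xi^{-1}e^{-\xi c_k}=O(F_k\log k).
\end{align*}
Let $n=\lfloor\sqrt k\rfloor$.
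Then $c_{i+n}-c_i\le n\lambda_k\to0$ uniformly in $i\ge k$, and hence also $F_{k+n}/F_k\to1$.
Average \eqref{superbalance} over the indices $k+1,\ldots,k+n$.
The terms $M_i(\xi)$ telescope and contribute $o(F_k)$.
By \eqref{Blimit}, $\theta e^{-\xi c_k}\sim\xi DF_k$.
Since $\theta^{1-\xi}=\xi$, this means that
\begin{align*}
 F_{k-1}-F_k=\theta e^{-c_k}\sim(DF_k)^{1/\xi}.
\end{align*}
Therefore $F_k^{-1/\eta}-F_{k-1}^{-1/\eta}\to D^{1/\xi}/\eta$.
Summing, and using $\eta/\xi=1+\eta$, proves (iii).
\end{proof}

\section{Applications: Dependent Last-Success Problems}\label{sec:applications}
\subsection{Negatively dependent trials and records}
Condition \eqref{intro-E} with $a=0$ says that, given the past, $I_n$ is not positively
correlated with the occurrence of a later success.
It holds for sampling without replacement from an urn of known composition.
More generally, it holds for strongly Rayleigh laws, which remain negatively associated after
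conditioning on any coordinates~\cite{bbl}.
For such trials, Theorem~\ref{th:sharp} gives the bound \eqref{MA} whenever the probability of
no success is at most $e^{-C_m}$, just as in the independent case.

Next let $X_1,\ldots,X_N$ be independent, with known continuous distribution functions
$G_1,\ldots,G_N$.
Let $\F_n=\sigma(X_1,\ldots,X_n)$ and $X_n^*=\max_{i\le n}X_i$, and let $I_n$ indicate a record.
Then $Z_0=0$, $Z_n=\prod_{i>n}G_i(X_n^*)$ for $n\ge1$, and $q_n=G_n(X_{n-1}^*)$ for $n\ge2$.
So \eqref{E} holds with $a=0$, and $m$ selections catch the maximum with probability at least
\eqref{MA}.
For $m=1$ this is the horizon-free form of the bound in \cite{allaartislas}.

\subsection{Self-exciting trials}
Consider the discrete-time analogue of the linear Hawkes process~\cite{hawkes}, in which
\begin{align*}
 q_n=\exp\Bigl\{-b_n-\sum_{i<n}w_{in}I_i\Bigr\}
\end{align*}
for given numbers $b_n,w_{in}\ge0$.
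Multiplying these probabilities along a run of failures gives
\begin{align*}
 T_n=\sum_{j>n}\Bigl(b_j+\sum_{i\le n}w_{ij}I_i\Bigr),\qquad
 q_nZ_n=Z_{n-1}\exp\Bigl\{-I_n\sum_{j>n}w_{nj}\Bigr\}.
\end{align*}
Thus \eqref{E} holds with the branching ratio $a=\max_n\sum_{j>n}w_{nj}$.
Selecting a success when $T_n\le C_k$ wins with probability at least $(1-Z_0)p_a^{[m]}$,
whatever the baseline, the shape of the kernel and the horizon.

\subsection{Markov-dependent trials}
Let the trials form a Markov chain, observed in its own filtration.
Put $\beta_0=P(I_1=1)$ and, as in \cite{ano2026},
\begin{align*}
 \alpha_n=P(I_{n+1}=0\mid I_n=1),\qquad\beta_n=P(I_{n+1}=1\mid I_n=0),\qquad1\le n<N.
\end{align*}
Assume that all these numbers lie in $(0,1)$.
Condition \eqref{E} becomes
\begin{align}\label{markovE}
 \alpha_n\ge\theta(1-\beta_n),\qquad1\le n<N.
\end{align}
In particular, the independent bound holds for every horizon if $\alpha_n+\beta_n\ge1$ for all $n$.

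The extremal sequences of Theorem~\ref{th:sharp} are not two-state chains in general, so this
subclass has its own sharp bound.
Put $\bar v^{[0]}=\bar\psi_0=0$ and, for $k\ge1$,
\begin{align*}
 \bar\varphi_k(t)&=\theta\{e^{-t}+\bar v^{[k-1]}(t)\}+(1-\theta)\bar\psi_{k-1}(t),\\
 \bar v^{[k]\prime}&=(\bar\varphi_k-\bar v^{[k]})^+,\qquad\bar v^{[k]}(0)=0,\qquad
 \bar\psi_k=\max\{\bar\varphi_k,\bar v^{[k]}\}.
\end{align*}

\begin{theorem}\label{th:markov}
Let $0<\theta\le1$, $m\ge1$ and $0<t<\infty$.
The infimum of $P_N^{[m]}(\mathrm{win})$, over all $N$ and all such chains that satisfy
\eqref{markovE} and have $Z_0=e^{-t}$, is $\bar v^{[m]}(t)$.
For $m=1$ and $t\ge1$, it equals $\theta/e$.
\end{theorem}
\begin{proof}
\textit{Step 1. Shape of the functions.}
We show by induction that $\bar\psi_k$ and $e^{-t}+\bar v^{[k]}$ are nonincreasing and
Lipschitz, and that $\bar\psi_k\le e^{-t}+\bar v^{[k]}$.
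If this holds at level $k-1$, then $\bar\varphi_k$ is nonincreasing and Lipschitz, and
$\bar\varphi_k\le e^{-t}+\bar v^{[k-1]}$.
The function $\bar v^{[k]}$ increases until the first time $\bar c_k\le\infty$ at which it meets
$\bar\varphi_k$, and is constant afterwards.
So $\bar\psi_k(t)=\bar\varphi_k(t\wedge\bar c_k)$.
From $\bar v^{[k]\prime}=\bar\psi_k-\bar v^{[k]}$ we get
$(e^t\bar v^{[k]\prime})'=e^t\bar\psi_k'\le0$ a.e.
Hence $\bar v^{[k]\prime}(t)\le e^{-t}\bar\psi_k(0)\le e^{-t}$, which closes the induction.

\medskip\noindent\textit{Step 2. The lower bound.}
Put $t_n=-\sum_{i=n}^{N-1}\log(1-\beta_i)$, so that $t_0=t$, and regard time $0$ as a failure.
With $k$ selections left, let $W_n^{[k]}$ be the optimal value after a failure at $n$.
Let $V_n^{[k]}$ be the optimal value at a success at $n$, before the decision.
We prove by backward induction that
\begin{align*}
 W_n^{[k]}\ge\bar v^{[k]}(t_n),\qquad V_n^{[k]}\ge\bar\psi_k(t_n).
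\end{align*}
This is clear for $n=N$ and for $k=0$.
Suppose that it holds at $n+1$.
Since $\bar\psi_k$ is nonincreasing, integrating $\bar v^{[k]\prime}+\bar v^{[k]}=\bar\psi_k$ gives
\begin{align*}
 \Lambda_k(x):=x\bar v^{[k]}(t_{n+1})+(1-x)\bar\psi_k(t_{n+1})\ge\bar v^{[k]}(t_{n+1}-\log x),
 \qquad0<x\le1.
\end{align*}
Thus $W_n^{[k]}\ge\Lambda_k(1-\beta_n)\ge\bar v^{[k]}(t_n)$.
For $n\ge1$,
\begin{align}\label{markovV}
 V_n^{[k]}\ge\max\{\alpha_ne^{-t_{n+1}}+\Lambda_{k-1}(\alpha_n),\ \Lambda_k(\alpha_n)\}.
\end{align}
The first entry is affine in $\alpha_n$, and it is nondecreasing by Step~1.
By \eqref{markovE}, it is at least
\begin{align*}
 \theta\{e^{-t_n}+\Lambda_{k-1}(1-\beta_n)\}+(1-\theta)\bar\psi_{k-1}(t_{n+1})\ge\bar\varphi_k(t_n).
\end{align*}
This settles the case $t_n\le\bar c_k$.
If $t_n>\bar c_k$, then $\bar\psi_k(t_n)$ is the minimum of $\bar\psi_k$.
With $s=t_{n+1}-\log\alpha_n$, the right side of \eqref{markovV} is at least
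\begin{align*}
 \max\{e^{-s}+\bar v^{[k-1]}(s),\,\bar v^{[k]}(s)\}\ge\bar\psi_k(s)\ge\bar\psi_k(t_n).
\end{align*}
Hence $P_N^{[m]}(\mathrm{win})=W_0^{[m]}\ge\bar v^{[m]}(t)$.

\medskip\noindent\textit{Step 3. Sharpness.}
Let $\varepsilon=t/N$, $\beta_n=1-e^{-\varepsilon}$ and $\alpha_n=\theta e^{-\varepsilon}$.
Then $P(I_{n+1}=1)\le\varepsilon+(1-\theta)P(I_n=1)$, so $P(I_n=1)\le\varepsilon/\theta$.
For any rule and $0\le n<N$, put
\begin{align*}
 U_n=(1-I_n)\bar v^{[R_n]}(t_n)+I_n\{\theta\bar v^{[R_n]}(t_n)+(1-\theta)\bar\psi_{R_n}(t_n)\}.
\end{align*}
At a success with $n<N$ we have $Z_n=\theta e^{-t_n}$.
So, with $k=R_{n-1}$ and whatever the decision,
\begin{align*}
 A_nZ_n+U_n\le(1-I_n)\bar v^{[k]}(t_n)+I_n\bar\psi_k(t_n).
\end{align*}
By the Lipschitz property, the conditional mean of the right side given $\F_{n-1}$ is
$U_{n-1}+O(\varepsilon^2+\varepsilon I_{n-1})$.
Summing over $n<N$, and bounding the last reward by $I_N$, gives
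\begin{align*}
 P_N^{[m]}(\mathrm{win})\le\bar v^{[m]}(t)+O(N\varepsilon^2)+\varepsilon/\theta
 =\bar v^{[m]}(t)+O(1/N).
\end{align*}
Finally, $\bar v^{[1]}(t)=\theta te^{-t}$ on $[0,1]$, and $\bar c_1=1$.
\end{proof}

\subsection{An unknown success probability}
Let the trials be conditionally independent with a common success probability drawn from
$\operatorname{Beta}(\alpha,\beta)$.
This problem is not monotone in general~\cite{ano2026}.
Suppose that the first $n-1$ trials contain $s$ successes.
Let $T^0$ and $T^1$ be the values of $T_n$ after a failure and after a success at time $n$.
With $y_i=\beta+i-s-1\ge\beta$,
\begin{align*}
 T^0=\sum_{i=n}^{N-1}\log\Bigl(1+\frac{\alpha+s}{y_i+1}\Bigr),\qquad
 T^1-T^0=\sum_{i=n}^{N-1}\log\Bigl(1+\frac1{y_i}\Bigr).
\end{align*}
The terms of the first sum are at least $\alpha/(y_i+1+\alpha)$, and those of the second are at
most $1/y_i$.
Hence $T^1-T^0\le T^0(1+\alpha+\beta)/(\alpha\beta)$.
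By \eqref{c2} and Lemma~\ref{lem:concave}, $c_m\le(m+1)/2$ for every $a$.
Remark~\ref{rem:local} therefore applies with
\begin{align*}
 a=\frac{(m+1)(1+\alpha+\beta)}{2\alpha\beta}.
\end{align*}
For this $a$, the rule of Theorem~\ref{th:sharp} wins with probability at least
$(1-Z_0)p_a^{[m]}$ for every horizon.
We do not claim that this bound is sharp within the Bayesian model.

\begin{thebibliography}{99}
\bibitem{allaartislas} P.~C. Allaart and J.~A. Islas, A sharp lower bound for choosing the
maximum of an independent sequence, \emph{J. Appl. Probab.} 53 (2016), 1041--1051.
\bibitem{ano2013} K.~Ano, A typical lower bound for odds problem in Markov-dependent trials,
\emph{RIMS K\^oky\^uroku} 1864 (2013).
\bibitem{ano2026} K.~Ano, Monotone multiple stopping and last-success problems,
arXiv:2610.10237 (2026).
\bibitem{akm2011} K.~Ano, N.~Kakie and N.~Miyoshi, Odds theorem in Markov-dependent trials with
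multiple selection chances, \emph{RIMS K\^oky\^uroku} 1734 (2011).
\bibitem{akm2010} K.~Ano, H.~Kakinuma and N.~Miyoshi, Odds theorem with multiple selection
chances, \emph{J. Appl. Probab.} 47 (2010), 1093--1104.
\bibitem{bgt} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels, \emph{Regular Variation},
Cambridge University Press, 1987.
\bibitem{bbl} J.~Borcea, P.~Br\"and\'en and T.~M. Liggett, Negative dependence and the geometry
of polynomials, \emph{J. Amer. Math. Soc.} 22 (2009), 521--567.
\bibitem{bramson} M.~Bramson, Convergence of solutions of the Kolmogorov equation to travelling
waves, \emph{Mem. Amer. Math. Soc.} 44 (1983), no.~285.
\bibitem{brunetderrida} \'E.~Brunet and B.~Derrida, An exactly solvable travelling wave equation
in the Fisher--KPP class, \emph{J. Stat. Phys.} 161 (2015), 801--820.
\bibitem{bruss2000} F.~T. Bruss, Sum the odds to one and stop, \emph{Ann. Probab.} 28 (2000),
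1384--1391.
\bibitem{bruss2003} F.~T. Bruss, A note on bounds for the odds theorem of optimal stopping,
\emph{Ann. Probab.} 31 (2003), 1859--1861.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications},
Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{ferguson} T.~S. Ferguson, The sum-the-odds theorem with application to a stopping game
of Sakaguchi, \emph{Math. Appl.} 44 (2016), 45--61.
\bibitem{gm} J.~P. Gilbert and F.~Mosteller, Recognizing the maximum of a sequence,
\emph{J. Amer. Statist. Assoc.} 61 (1966), 35--73.
\bibitem{grau} J.~M. Grau Ribas and R.~S\'anchez Gal\'an, Second-order threshold and value
asymptotics in multiple-stopping secretary problems, arXiv:2611.19541 (2026).
\bibitem{hhl} S.~Har-Peled, E.~Harb and V.~Livanos, Oracle-augmented prophet inequalities,
arXiv:2404.11853 (2024).
\bibitem{hawkes} A.~G. Hawkes, Spectra of some self-exciting and mutually exciting point
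processes, \emph{Biometrika} 58 (1971), 83--90.
\bibitem{hsiauyang} S.-R. Hsiau and J.-R. Yang, Selecting the last success in Markov-dependent
trials, \emph{J. Appl. Probab.} 39 (2002), 271--281.
\bibitem{kesten} H.~Kesten, Branching Brownian motion with absorption,
\emph{Stochastic Process. Appl.} 7 (1978), 9--47.
\bibitem{kpp} A.~Kolmogorov, I.~Petrovskii and N.~Piskunov, \'Etude de l'\'equation de la
diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme
biologique, \emph{Bull. Univ. \'Etat Moscou} A1 (1937), 1--25.
\bibitem{matsuiano} T.~Matsui and K.~Ano, Lower bounds for Bruss' odds problem with multiple
stoppings, \emph{Math. Oper. Res.} 41 (2016), 700--714.
\end{thebibliography}
\end{document}
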